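# KON'S STABILITY THEOREMS FOR MULTICRITERIA LOCATION PROBLEMS FROM ONE SCALAR INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kon's stability theorems for multicriteria location problems are derived from one passage to the limit in a scalar inequality. Suppose that the objective function is continuous and that the feasible set mapping is continuous at a given parameter. Read with left side zero, the inequality shows that the weak Pareto optimal value and solution mappings are upper semicontinuous there. Read with right side zero, it shows that the Pareto optimal value mapping is lower semicontinuous, provided that the nearby feasible sets are closed. The same holds for the Pareto optimal solution mapping if, in addition, all Pareto optimal solutions at that parameter are strict. The proof uses neither external stability nor any continuity property of the image sets.

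*2020 Mathematics Subject Classification.* 90B85, 90C29, 90C31.
*Key words and phrases.* location problem, gauge, Pareto optimality, semicontinuity, scalarization.

## 1 Introduction and preliminaries

A facility $x\in\mathbb R^n$ is to be placed close to each of the demand points $d_i\in\mathbb R^n$, $i\in I\equiv\{1,\dots,\ell\}$. Every demand point measures distance in its own way, which may depend on where it lies. For $i\in I$ and $a\in\mathbb R^n$, let $B_i(a)\subset\mathbb R^n$ be compact and convex with $0\in\operatorname{int}B_i(a)$, and let

$$\gamma_{i,a}(v)\equiv\inf\{r>0: v\in rB_i(a)\}$$

be its gauge. With the parameter $d=(d_1,\dots,d_\ell)$ and a set-valued mapping $X:\mathbb R^{n\ell}\rightsquigarrow\mathbb R^n$, the *multicriteria location problem* is

$$(\mathrm P_d)\qquad\left|\begin{array}{ll}\min & f(x,d)\equiv(f_1(x,d),\dots,f_\ell(x,d)),\quad f_i(x,d)\equiv\gamma_{i,d_i}(x-d_i)\\ \text{s.t.}& x\in X(d).\end{array}\right.$$

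A gauge $\gamma$ with unit ball $B$ is convex, positively homogeneous, and positive away from the origin. For $t>0$, we have $\gamma(v)\le t$ if and only if $v/t\in B$, and $\gamma(v)<t$ if and only if $v/t\in\operatorname{int}B$. For these facts, see [8].

Demand points are usually estimated, so one wants to know whether a small error in $d$ has a small effect on the optimal values and locations. Kon [4, Theorems 5–12] gave sufficient conditions for this. His proof follows the classical route for multicriteria problems; see Naccache [6], Tanino and Sawaragi [12] and, for an extension, Sterna-Karwat [10]. That route has four stages:

1. The image mapping $d\mapsto f(X(d),d)$ is shown to be continuous.
2. The images are shown to have compact sections, which gives *external stability*: every attainable value is dominated by a Pareto optimal one [2, Theorem 2.21].
3. Upper and lower semicontinuity of the value mappings are proved by two different limit arguments.
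4. The results are transferred from values to solutions, with a further compactness argument for lower semicontinuity.

Pourkarimi and Soleimani-damaneh [7, Theorem 3.2] gave a short proof of the external stability theorem used in stage 2.

In this paper, stages 1, 2 and 4 are removed, and the two arguments of stage 3 become one. The reason is that both kinds of semicontinuity concern minimizers of the same scalar function,

$$\max_{i\in I}\{f_i(x,d)-y_i\}+\varepsilon\sum_{i\in I}f_i(x,d).$$

Every weak Pareto optimal solution minimizes it for $\varepsilon=0$ and a suitable $y$, and every minimizer for $\varepsilon>0$ is Pareto optimal. It is therefore enough to follow its minimizers as $d$ and $y$ converge and $\varepsilon\to0$.

The ingredients are not new. The function is Wierzbicki's achievement function [13], a form of the augmented Tchebycheff function of Steuer and Choo [11]. The limit argument is the one behind Berge's maximum theorem [1], and it is given in full below. Scalarization has also been used in other stability questions; see [3] and [5]. The contribution here is the reduction of all eight theorems to this one limit.

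First, the auxiliary results are proved. Next, upper semicontinuity, lower semicontinuity and continuity are deduced in turn. Finally, the proof is compared with the earlier one. Vectors are ordered componentwise, and $y<y'$ means that $y_i<y'_i$ for all $i\in I$.

**Definition 1.** (See [4].) A point $x\in X(d)$ is

(i) *Pareto optimal* if $u\in X(d)$ and $f(u,d)\le f(x,d)$ imply $f(u,d)=f(x,d)$;

(ii) *weak Pareto optimal* if no $u\in X(d)$ satisfies $f(u,d)<f(x,d)$;

(iii) *strictly Pareto optimal* if $u\in X(d)$ and $f(u,d)\le f(x,d)$ imply $u=x$;

(iv) *alternately Pareto optimal* if it satisfies (i) but not (iii).

The sets of Pareto and weak Pareto optimal solutions are denoted by $MS(d)$ and $WMS(d)$. The corresponding sets of values are $M(d)\equiv f(MS(d),d)$ and $WM(d)\equiv f(WMS(d),d)$.

**Definition 2.** (See [4], [9].) A set-valued mapping $T$ is

(i) *upper semicontinuous* at $\bar a$ if $a^k\to\bar a$, $v^k\to\bar v$ and $v^k\in T(a^k)$ imply $\bar v\in T(\bar a)$;

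(ii) *lower semicontinuous* at $\bar a$ if, whenever $a^k\to\bar a$ and $\bar v\in T(\bar a)$, there are $v^k\to\bar v$ with $v^k\in T(a^k)$ for all large $k$;

(iii) *continuous* at $\bar a$ if both properties hold.

**Definition 3.** (See [4].) A gauge $\gamma$ is *strictly convex* if $\gamma(\lambda v+(1-\lambda)w)<\lambda\gamma(v)+(1-\lambda)\gamma(w)$ whenever $0<\lambda<1$ and no closed half line from the origin contains both $v$ and $w$.

Fix a parameter $\bar d$. The following conditions from [4] will be imposed where stated.

- **(C)** $X(d)$ is closed for all $d$ in a neighborhood of $\bar d$.
- **(W)** $WM(\bar d)=M(\bar d)$, or equivalently $WMS(\bar d)=MS(\bar d)$.
- **(S)** $(\mathrm P_{\bar d})$ has no alternately Pareto optimal solution.

## 2 Auxiliary results

The main results rest on Lemmas 1 and 2 only. Theorems 1 and 2 give criteria for their hypotheses. They correspond to Theorems 1 and 4 of [4] and are included so that every theorem of that paper on stability or its hypotheses is covered.

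First, we give a criterion for continuity of $f$. Local boundedness of the $B_i$, assumed in [4], is not used. The separation argument is a familiar one for convergent convex sets; compare [9, Chapter 4].

**Theorem 1.** If the mappings $B_i$, $i\in I$, are continuous at every point, then $f$ is continuous.

*Proof.* Fix $i$ and omit it from the notation. Let $a^k\to a$, $v^k\to v$ and $t>0$.

Suppose that $\gamma_{a^k}(v^k)\le t$ for infinitely many $k$. Then $v^k/t\in B(a^k)$ for these $k$. Upper semicontinuity gives $v/t\in B(a)$, that is, $\gamma_a(v)\le t$.

Suppose that $\gamma_{a^k}(v^k)>t$ for infinitely many $k$. For these $k$, separation gives unit vectors $p^k$ with $\langle p^k,b-v^k/t\rangle\le0$ for all $b\in B(a^k)$. Let $p$ be an accumulation point of $\{p^k\}$. Lower semicontinuity gives $\langle p,b-v/t\rangle\le0$ for all $b\in B(a)$. Hence $v/t\notin\operatorname{int}B(a)$, that is, $\gamma_a(v)\ge t$.

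As $t>0$ is arbitrary and gauges are nonnegative, $\gamma_{a^k}(v^k)\to\gamma_a(v)$. □

**From now on $f$ is assumed to be continuous.** This is also the standing assumption of [4].

**Lemma 1.** There is $c>0$ such that $f_1(x,d)\ge c\|x-d_1\|$ for all $x\in\mathbb R^n$ and all $d$ with $\|d-\bar d\|\le1$.

*Proof.* The function $(v,d)\mapsto f_1(d_1+v,d)=\gamma_{1,d_1}(v)$ is continuous and positive on the compact set where $\|v\|=1$ and $\|d-\bar d\|\le1$. Let $c$ be its minimum there, and use homogeneity in $v$. □

Next, we carry out the passage to the limit. Given sequences $d^k\to\bar d$, $y^k\to\bar y\in\mathbb R^\ell$ and $\varepsilon_k\to0$ with $\varepsilon_k\ge0$, put

$$g_k(x)\equiv\max_{i\in I}\{f_i(x,d^k)-y^k_i\}+\varepsilon_k\sum_{i\in I}f_i(x,d^k),\qquad g(x)\equiv\max_{i\in I}\{f_i(x,\bar d)-\bar y_i\}.$$

Since $f$ is continuous, $g_k(u^k)\to g(u)$ whenever $u^k\to u$, and likewise along subsequences. Since $f\ge0$, Lemma 1 gives, for all large $k$,

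$$g_k(x)\ge c\|x-d^k_1\|-y^k_1,\qquad x\in\mathbb R^n.\tag{1}$$

**Lemma 2.** Let $X$ be continuous at $\bar d$, and let $x^k$ minimize $g_k$ over $X(d^k)$ for all large $k$. Then every accumulation point $x$ of $\{x^k\}$ lies in $X(\bar d)$ and satisfies

$$g(x)\le g(u)\quad\text{for all }u\in X(\bar d).\tag{2}$$

If $X(\bar d)\ne\emptyset$, then $\{x^k\}$ is bounded.

*Proof.* Accumulation points lie in $X(\bar d)$ by upper semicontinuity. Given $u\in X(\bar d)$, lower semicontinuity provides $u^k\to u$ with $u^k\in X(d^k)$ for large $k$. Then

$$g_k(x^k)\le g_k(u^k)\to g(u).$$

Together with (1), this bounds $\{x^k\}$. Along a subsequence converging to $x$, the left side tends to $g(x)$, which gives (2). □

Finally, we give a criterion for (W) and (S), by the midpoint argument of [4].

**Theorem 2.** If $X(\bar d)$ is convex and the gauges $\gamma_{i,\bar d_i}$, $i\in I$, are strictly convex, then (W) and (S) hold.

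*Proof.* Let $x,u\in X(\bar d)$ be distinct, with $f(u,\bar d)\le f(x,\bar d)$. For $i\in I$, write $\gamma=\gamma_{i,\bar d_i}$, $v=x-\bar d_i$ and $w=u-\bar d_i$. Then

$$\gamma\Big(\frac{v+w}2\Big)\le\frac{\gamma(v)+\gamma(w)}2\le\gamma(v).$$

If $v$ and $w$ lie on one closed half line from the origin, the second inequality is strict, because $\gamma$ is injective on it. Otherwise the first is strict. So the feasible point $(x+u)/2$ improves on $x$ in every criterion. Thus every weak Pareto optimal solution is strictly Pareto optimal. □

## 3 Main results

In this section, inequality (2) is applied twice, with $f$ continuous throughout. Each application treats values and solutions together.

First, we make the left side of (2) zero.

**Theorem 3.** If $X$ is continuous at $\bar d$, then $WM$ and $WMS$ are upper semicontinuous at $\bar d$.

*Proof.* Let $d^k\to\bar d$ and $x^k\in WMS(d^k)$, and suppose that $y^k\equiv f(x^k,d^k)$ converges to $\bar y$. This covers both mappings: every convergent sequence $y^k\in WM(d^k)$ has this form, and $\{y^k\}$ converges whenever $\{x^k\}$ does. By Lemma 1, $\{x^k\}$ has an accumulation point $x$, and $f(x,\bar d)=\bar y$ by continuity.

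Take $\varepsilon_k=0$. Weak Pareto optimality of $x^k$ says exactly that $0=g_k(x^k)\le g_k(u)$ for all $u\in X(d^k)$. By Lemma 2, $x\in X(\bar d)$ and

$$0=g(x)\le g(u)\quad\text{for all }u\in X(\bar d).$$

This says that $x\in WMS(\bar d)$, and so $\bar y\in WM(\bar d)$. □

Next, we make the right side of (2) zero.

**Theorem 4.** If $X$ is continuous at $\bar d$ and (C) holds, then $M$ is lower semicontinuous at $\bar d$. If (S) also holds, then so is $MS$.

*Proof.* Let $d^k\to\bar d$ and $\bar x\in MS(\bar d)$. Take $y^k=\bar y\equiv f(\bar x,\bar d)$ and $\varepsilon_k=1/k$. For large $k$, the set $X(d^k)$ is nonempty by lower semicontinuity and closed by (C). By (1), the continuous function $g_k$ attains its minimum over this set at some $x^k$. Lowering some criteria without raising any strictly lowers $g_k$, so $x^k\in MS(d^k)$.

By Lemma 2, $\{x^k\}$ is bounded, and each accumulation point $x$ lies in $X(\bar d)$ and satisfies

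$$g(x)\le g(\bar x)=0,\quad\text{that is,}\quad f(x,\bar d)\le f(\bar x,\bar d).$$

Since $\bar x$ is Pareto optimal, $f(x,\bar d)=\bar y$, and under (S) we even have $x=\bar x$. This holds for every accumulation point of the bounded sequence $\{x^k\}$. Hence $f(x^k,d^k)\to\bar y$, and under (S) also $x^k\to\bar x$. □

The remaining statements follow by inclusion.

**Theorem 5.** Let $X$ be continuous at $\bar d$, and let (W) hold.

(i) $M$ and $MS$ are upper semicontinuous at $\bar d$.

(ii) Under (C), $M$ and $WM$ are continuous at $\bar d$.

(iii) Under (C) and (S), $MS$ and $WMS$ are continuous at $\bar d$.

*Proof.* We have $M(d)\subset WM(d)$ and $MS(d)\subset WMS(d)$ for all $d$, with equality at $\bar d$ by (W). So upper semicontinuity at $\bar d$ passes from the larger mappings to the smaller ones, and lower semicontinuity passes from the smaller to the larger. Apply Theorems 3 and 4. □

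These results contain all the main results of [4]:

| Mapping | Property at $\bar d$ | Theorem in [4] | Theorem here |
|---|---|---|---|
| $WM$, $WMS$ | upper semicontinuous | 5, 9 | 3 |
| $M$ | lower semicontinuous under (C) | 7 | 4 |
| $MS$ | upper semicontinuous under (W) | 11 | 5(i) |
| $WM$, $M$ | continuous under (C), (W) | 6, 8 | 5(ii) |
| $WMS$, $MS$ | continuous under (C), (W), (S) | 10, 12 | 5(iii) |

Theorem 11 of [4] also assumes (C), which is not needed. All eight theorems there assume that some $B_i$ is locally bounded at $\bar d_i$. This is automatic when $f$ is continuous, since Lemma 1 places $B_1(d_1)$ in the ball of radius $1/c$ about the origin for all $d$ near $\bar d$.

## 4 Conclusions

For a continuous objective function and a feasible set mapping that is continuous at the given parameter, we obtained Theorems 5–12 of [4] from the single inequality (2), with no added hypothesis. Taking $\varepsilon_k=0$ gave upper semicontinuity in Theorem 3. Taking $\varepsilon_k=1/k$ gave lower semicontinuity in Theorem 4, under (C) for values and under (C) and (S) for solutions. Theorem 5 combined the two under (W).

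The classical proof finds a nearby Pareto optimal point by approximating the given one and then dominating the approximation. Here that point is a minimizer of an explicit function determined by the target value. This is why the image sets and external stability never enter. Beyond the elementary properties of gauges, the proofs of Theorems 3–5 use only the theorems of Weierstrass and Bolzano–Weierstrass.
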